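\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\mA}{\bm{A}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mP}{\bm{P}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{A Short Proof of the Multi-way Monte Carlo Criterion\\ for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the random walk solution of $\vx=\mH\vx+\vb$. Wu and Gleich proved that some multi-way walk, which cycles through several transition matrices, passes their finite-variance test exactly when $\rho(\mH^+)<1$, where $\mH^+$ is the entrywise absolute value of $\mH$. Their proof first solves an optimization problem over all such walks. We give a proof of a few lines that needs no optimization. Necessity holds because a variance is nonnegative. Sufficiency follows from one entrywise inequality for a single transition matrix, repeated at every step. The same matrix makes the estimator bounded.
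\end{abstract}

\section{Introduction}
Monte Carlo linear solvers sample the terms of a Neumann series along a random walk. Convergence of the series does not ensure that the samples have finite variance, since the variance also depends on the transition probabilities. The main theorem of Wu and Gleich~\cite[Theorem~3.3]{wg16} identifies the matrices for which good probabilities exist, when these may change periodically with the step. This paper simplifies its proof.

\subsection{The standard Monte Carlo method}
Let $\mH\in\mathbb{R}^{n\times n}$ have spectral radius $\rho(\mH)<1$, so that $\vx=\sum_{\ell\ge0}\mH^\ell\vb$ solves $\vx=\mH\vx+\vb$. To estimate $\langle\vh,\vx\rangle$, one runs a Markov chain on $\{1,\dots,n\}$ with transition matrix $\mP$. The chain carries a weight, which is multiplied by $H_{i,j}/P_{i,j}$ at each move $i\to j$, and the output is the weighted sum of the visited entries of $\vb$. The customary choice $P_{i,j}\propto|H_{i,j}|$, called \emph{almost optimal}, has finite variance if $\norm{\mH}_\infty<1$. It can fail otherwise.

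\subsection{Our Contributions}
Both directions of the proof in~\cite{wg16} go through an optimal multi-way walk. A lemma minimizes a second moment over one row of probabilities. A backward recursion then builds $m$ transition matrices, and an induction shows that they are jointly optimal and computes the optimal value. Gelfand's formula is applied to that value.

Our proof (Theorem~\ref{thm:main}) removes the lemma, the recursion and the induction. We write down one transition matrix whose second-moment matrix lies entrywise below a matrix similar to $\mH^+$. This also gives a stronger conclusion: the $m$ transition matrices can all be equal.

Two supplements follow, and the main proof uses neither. Theorem~\ref{thm:opt} recovers the optimality of the Wu--Gleich walk from one telescoping product, so the quantitative content of their argument is retained. Theorem~\ref{thm:bounded} shows that our walk has a bounded estimator and a deterministic truncation bound.

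\subsection{Related Work}
The closest work is~\cite{wg16}, which contains the simplest earlier proof of the theorem that we know. Our comparison and numbering refer to that text. Of the journal version~\cite{wg19} we have consulted only the abstract, which states the same criterion. For a fixed transition matrix, Ji, Mascagni and Li~\cite{jml} characterize convergence by the spectral radius of the second-moment matrix. As we recall, they also rule out convergence of ordinary walks when $\rho(\mH^+)>1$.

The ingredients we use are classical. Reweighting transitions by a positive vector is Doob's transform, and it underlies zero-variance importance sampling; see Awad, Glynn and Rubinstein~\cite{agr}, who also bound errors by Lyapunov inequalities. Both of our telescoping arguments are instances of the zero-variance idea. The vector we choose is the usual diagonal scaling from the theory of $M$-matrices~\cite[Chapter~6]{bp}, and our transition matrix is the almost optimal one for the rescaled system. We recall such a rescaling being used for Monte Carlo solvers by Benzi et al.~\cite{benzi}, in their discussion of generalized diagonal dominance. What we add is the observation that it reduces the multi-way theorem to an entrywise comparison.

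\section{Multi-way Markov Random Walk}
This section recalls the definitions of~\cite{wg16} and records the moments of the weights.

We abbreviate $\mA=\mH^+$, so that $A_{i,j}=|H_{i,j}|$, and write $\ve$ for the vector of ones. Inequalities between vectors or matrices are entrywise. All norms are infinity norms, so $\norm{\bm{M}}=\max_i(\bm{M}\ve)_i$ when $\bm{M}\ge0$. As in~\cite{wg16}, we assume that $\rho(\mH)<1$, that $\vh\ne0$, and that $\mH$ has no zero row. From matrix analysis we need two elementary facts: $\rho(\mA)^m\le\norm{\mA^m}$, and $\sum_k\mA^k$ converges if $\rho(\mA)<1$.

\subsection{Hypermatrix Transitions}
An \emph{$m$-way transition hypermatrix} is a list of row-stochastic matrices $\mP^{(1)},\dots,\mP^{(m)}$, its \emph{slices}, with $P^{(\ell)}_{i,j}>0$ whenever $H_{i,j}\neq0$. We extend the list periodically. The walk $k_0\to k_1\to\cdots$ takes its $\ell$th step according to $\mP^{(\ell)}$. Put
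\[
\hat H^{(\ell)}_{i,j}=
\begin{cases}H_{i,j}^2/P^{(\ell)}_{i,j}&\text{if }H_{i,j}\ne0,\\ 0&\text{otherwise,}\end{cases}
\qquad
\tilde{\mH}=\hat{\mH}^{(1)}\cdots\hat{\mH}^{(m)},
\qquad
w_\ell=\prod_{t=1}^{\ell}\frac{H_{k_{t-1},k_t}}{P^{(t)}_{k_{t-1},k_t}}.
\]
With $\E_i$ denoting expectation for the walk started at $i$, we have
\begin{equation}\label{eq:moments}
\E_i[w_\ell b_{k_\ell}]=(\mH^\ell\vb)_i,\qquad
\E_i|w_\ell|=(\mA^\ell\ve)_i,\qquad
\E_i[w_\ell^2]=(\hat{\mH}^{(1)}\cdots\hat{\mH}^{(\ell)}\ve)_i.
\end{equation}
Indeed, the probability of a path cancels one copy of the denominator of $w_\ell$, and summing what remains over paths is matrix multiplication. A path of probability zero passes through a zero entry of $\mH$, so it contributes to neither side.

\subsection{The Estimator and the Convergence Test}
Draw $k_0$ from a distribution $\vp$ with $p_i>0$ whenever $h_i\ne0$, and set
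\[
W_\ell=\frac{h_{k_0}}{p_{k_0}}\,w_\ell,\qquad
Z_N=\sum_{\ell=0}^N W_\ell b_{k_\ell},\qquad Z=\lim_{N\to\infty}Z_N .
\]
The convergence test of~\cite{wg16} is $\norm{\tilde{\mH}}<1$. When it holds, \eqref{eq:moments} gives $\E[W_\ell^2]\le C\norm{\tilde{\mH}}^{\lfloor\ell/m\rfloor}$ with $C$ independent of $\ell$. The terms of $Z$ then have summable $L^2$ norms, so $Z_N$ converges in mean square. Hence $\Var[Z]<\infty$ and $\E[Z]=\sum_\ell\langle\vh,\mH^\ell\vb\rangle=\langle\vh,\vx\rangle$.

\section{The Convergence Criterion}
In this section we first prove the main theorem. We then determine the best walk of a given period, and finally bound the errors of the single-matrix walk.

\subsection{A Single Transition Matrix}
The idea is to steer the walk toward states from which the total absolute weight of all future paths is large. That total does not depend on the time, so one matrix serves for every step.

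\begin{theorem}[Wu--Gleich criterion]\label{thm:main}
An $m$-way transition hypermatrix with $\norm{\tilde{\mH}}<1$ exists for some $m$ if and only if $\rho(\mH^+)<1$. In that case one exists for every sufficiently large $m$, with all slices equal to one matrix that does not depend on $m$.
\end{theorem}

\begin{proof}
For any hypermatrix, $(\E_i|w_m|)^2\le\E_i[w_m^2]$. Maximizing over $i$ and using \eqref{eq:moments} gives
\begin{equation}\label{eq:lower}
\rho(\mA)^{2m}\le\norm{\mA^m}^2\le\norm{\tilde{\mH}}.
\end{equation}
So $\norm{\tilde{\mH}}<1$ forces $\rho(\mA)<1$.

Conversely, let $\rho(\mA)<1$ and $\vv=\sum_{k\ge0}\mA^k\ve$. Then $\vv\ge\ve$ and $\mA\vv=\vv-\ve\le\vv$. Take every slice to be the stochastic matrix
\begin{equation}\label{eq:P}
P_{i,j}=\frac{A_{i,j}v_j}{(\mA\vv)_i},
\end{equation}
which is positive exactly where $\mH$ is nonzero. Then
\[
\hat H_{i,j}=\frac{(\mA\vv)_i\,A_{i,j}}{v_j}\le\frac{v_iA_{i,j}}{v_j}.
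\]
With $\mD=\mathrm{Diag}(\vv)$ this reads $0\le\hat{\mH}\le\mD\mA\mD^{-1}$. Therefore
\[
0\le\tilde{\mH}=\hat{\mH}^m\le\mD\mA^m\mD^{-1}\longrightarrow0\qquad\text{as }m\to\infty.\qedhere
\]
\end{proof}

The absence of zero rows was used only to divide by $(\mA\vv)_i$. If row $i$ of $\mH$ vanishes, any probability vector can serve as row $i$ of $\mP$, and the bound on $\hat H_{i,j}$ reads $0\le0$. So the theorem holds in that case as well.

\subsection{The Optimal Transition Hypermatrix}
Equal slices may need a larger $m$ to pass the norm test than unequal ones. In closed form, the slices produced by Algorithm~1 of~\cite{wg16} are
\begin{equation}\label{eq:WG}
P^{(\ell)}_{i,j}=\frac{A_{i,j}\,(\mA^{m-\ell}\ve)_j}{(\mA^{m-\ell+1}\ve)_i},\qquad \ell=1,\dots,m.
\end{equation}
Each $\mA^k\ve$ is positive because $\mA$ has no zero row, so these form a transition hypermatrix. Their optimality~\cite[Theorem~3.2]{wg16} is a case of equality in the second inequality of \eqref{eq:lower}.

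\begin{theorem}\label{thm:opt}
For each $m$, the least value of $\norm{\tilde{\mH}}$ is $\norm{\mA^m}^2$, and \eqref{eq:WG} attains it.
\end{theorem}

\begin{proof}
Under \eqref{eq:WG}, almost surely
\[
|w_m|=\prod_{\ell=1}^m\frac{(\mA^{m-\ell+1}\ve)_{k_{\ell-1}}}{(\mA^{m-\ell}\ve)_{k_\ell}}=(\mA^m\ve)_{k_0}.
\]
Thus $(\tilde{\mH}\ve)_i=\E_i[w_m^2]=(\mA^m\ve)_i^2$ for all $i$, and $\norm{\tilde{\mH}}=\norm{\mA^m}^2$. By \eqref{eq:lower} no hypermatrix does better.
\end{proof}

In particular, the walk \eqref{eq:WG} passes the test exactly when $\norm{\mA^m}<1$. This holds for all large $m$ if $\rho(\mA)<1$.

\subsection{Random Walk Error Analysis}
Computing $\sum_k\mA^k\ve$ exactly means solving a linear system. However, the proof of Theorem~\ref{thm:main} works for any positive vector with
\begin{equation}\label{eq:super}
\mA\vv\le\vv-\ve,
\end{equation}
and a finite sum provides one. If $q=\norm{\mA^m}<1$, take $\vv=(1-q)^{-1}\sum_{k<m}\mA^k\ve$. Then $\vv-\mA\vv=(\ve-\mA^m\ve)/(1-q)\ge\ve$. So whenever \eqref{eq:WG} passes the test, the same $m$ matrix--vector products supply a suitable $\vv$. The next theorem controls the resulting estimator path by path.

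\begin{theorem}\label{thm:bounded}
Let $\vv>0$ satisfy \eqref{eq:super}, and put $c=\sum_i|h_i|v_i$. Start the walk from $p_i=|h_i|v_i/c$ and use \eqref{eq:P} at every step. Then almost surely $Z$ converges absolutely, and
\[
|Z|\le c\norm{\vb},\qquad |Z-Z_N|\le c\norm{\vb}\,\bigl(1-1/\norm{\vv}\bigr)^{N+1}.
\]
Moreover, $\E[Z]=\langle\vh,\vx\rangle$ and $\Var[Z]\le c^2\norm{\vb}^2-\langle\vh,\vx\rangle^2$.
\end{theorem}

\begin{proof}
Let $R_\ell=|W_\ell|v_{k_\ell}\ge0$, so that $R_0=c$. By \eqref{eq:P} and \eqref{eq:super},
\[
R_{\ell+1}=|W_\ell|(\mA\vv)_{k_\ell}\le R_\ell-|W_\ell|\le\bigl(1-1/\norm{\vv}\bigr)R_\ell.
\]
The first inequality telescopes to $\sum_{\ell\ge r}|W_\ell|\le R_r$, and iterating the whole display gives $R_r\le c(1-1/\norm{\vv})^r$. Taking $r=0$ and $r=N+1$ proves the two bounds. Since also $|Z_N|\le c\norm{\vb}$, dominated convergence and \eqref{eq:moments} give the mean, and the variance bound follows.
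\end{proof}

The condition $\rho(\mA)<1$ is also necessary for the estimator itself to converge in mean for all $\vh$ and $\vb$. Suppose that for some multi-way walk, $Z_N$ converges in mean when $\vh=\vb=\ve$. Then $\langle\ve,\mA^N\ve\rangle=\E|Z_N-Z_{N-1}|\to0$ by \eqref{eq:moments}. Hence $\norm{\mA^N}<1$ for large $N$, and $\rho(\mA)<1$.

\section{A Worked Example}
A small system shows the effect of the reweighting. Let
\[
\mH=\begin{pmatrix}1/2&2\\1/8&0\end{pmatrix},\qquad \vh=\begin{pmatrix}1\\0\end{pmatrix},\qquad \vb=\ve,
\]
so that $\rho(\mH^+)=(1+\sqrt5)/4<1$. The almost optimal choice has $P_{1,1}=1/5$ and $\hat H_{1,1}=5/4$. All weights are nonnegative, so $\E[Z^2]\ge\E[W_\ell^2]\ge(5/4)^\ell$ for every $\ell$, and the variance is infinite. The construction in Theorem~\ref{thm:main} gives $\vv=(12,\,5/2)^T$ and
\[
\mP=\begin{pmatrix}6/11&5/11\\1&0\end{pmatrix},\qquad
\hat{\mH}=\begin{pmatrix}11/24&44/5\\1/64&0\end{pmatrix}\le
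\begin{pmatrix}1/2&48/5\\5/192&0\end{pmatrix}=\mD\mA\mD^{-1}.
\]
For this walk, Theorem~\ref{thm:bounded} gives $|Z|\le12\norm{\vb}$ for every right-hand side. For $\vb=\ve$ we have $\langle\vh,\vx\rangle=12$, so the variance is zero.

\section{Conclusion}
We proved the criterion $\rho(\mH^+)<1$ from the nonnegativity of a variance and the comparison $\hat{\mH}\le\mD\mH^+\mD^{-1}$. The proof shows that every system covered by the multi-way criterion can also be handled by an ordinary Markov chain. We do not claim that this chain always has smaller variance than the walk of Wu and Gleich. It also needs a global computation to find $\vv$, so it does not answer their question about a purely local method.

\end{document}
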